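\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathbb A}
\newcommand{\PP}{\mathbb P}
\newcommand{\Y}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{An arithmetic view of continuous neural network learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many parameters an analytic architecture needs in order to learn the labels which a neural network produces on $p$ fixed inputs, exactly and continuously at the zero network. The answer is $d$ or $d+1$, where $d$ is the dimension of the Zariski closure of the set of label vectors, and $d^2+d+1$ parameters suffice for continuity everywhere. For one logistic, tanh or sin neuron we have $d=\min(p,r+2)$, where $r$ is the rank over the rationals of the differences of the inputs. For almost all inputs, continuous learning with a number of parameters independent of $p$ is possible if and only if the analytic activation function is algebraic.

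\medskip
\noindent\textbf{\textit{MSC classification:}} 68T07, 68Q32, 14P10, 14P20
\end{abstract}

\section{Introduction}

This paper is concerned with the role of differentiability in a theorem of Heintz, Ocar, Pardo, Rojas Paredes and Segura \cite{HOPRS}. They call a learning algorithm perfect if it returns a global minimizer of the quadratic error whenever there is one. They show that for logistic, tanh and sin networks such an algorithm cannot be differentiable once the number $p$ of examples exceeds the number of parameters. Their proof uses remarkably little. It fixes the inputs, looks only at labels produced by one neuron with a small output weight, and differentiates at a single point, the zero network. It would work equally well if the network which learns, the \emph{student}, had an architecture unrelated to that of the network which produces the labels, the \emph{teacher}.

This suggests a question. How many parameters does the student need if, at that point, the algorithm is merely continuous?

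Our aim is to answer this question for all analytic teachers with a linear output layer and all analytic students. The linear span of the label vectors, which governs the differentiable case, has to be replaced by their Zariski closure. If this closure has dimension $d$, then $d$ parameters are necessary and $d+1$ are sufficient. With $d^2+d+1$ parameters the algorithm can be made continuous everywhere (Theorems \ref{lower} and \ref{upper}).

For the three usual activation functions the outcome is arithmetic (Theorem \ref{arith}). Take one neuron with one real input, and ask only for continuity as its output weight tends to zero. The least number of parameters is $3$ on the inputs $1,2,\dots,p$ with $p\ge3$. On the inputs $\log 1,\dots,\log p$ with $p\geq4$ it is two more than the number of primes up to $p$. On almost all inputs it is $p$, so that no analytic architecture of any depth does better than a table of the labels. We prove that the last phenomenon characterizes the transcendental activation functions (Theorem \ref{tricho}). For inputs of finite precision we show that it reappears as an exponentially small H\"older exponent (Theorem \ref{bits}).

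\medskip

The distinction between commensurable and incommensurable data has a history in the astronomy of epicycles, which \cite{HOPRS} presents as a forerunner of automatic learning. In the fourteenth century Oresme devoted a treatise to the consequences of commensurability and incommensurability for uniform circular motions \cite{Grant}. A sin neuron is one coordinate of such a motion. In our problem the relevant ratios are those of the intervals between the observations.

Discontinuity of learning has been studied mostly for a student with the architecture of the teacher. Best approximation by shallow networks is not continuous \cite{KKV}, and close networks need not have close parameters \cite{PRV}. For the well behaved regular tanh networks see \cite{GT,BGMP}. These results leave open what a different architecture could achieve. Nonlinear widths \cite{DHM} and the theory of autoencoders \cite{KS} admit arbitrary continuous or smooth students, and their obstructions are topological. They cannot detect our lower bound, since the labels of one neuron with one input form a three-parameter family. Students which are linear in their parameters are known to be inefficient for a single neuron, even approximately \cite{YS}.

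The closest predecessor besides \cite{HOPRS} is \cite[Theorem 18]{BHM}. It gives an unfeasibility result for polynomial activation functions and continuous constructible algorithms over the complex numbers. Such algorithms are piecewise rational. Our positive results show that the extraction of real roots changes the picture, as far as the number of parameters is concerned.

Some of our ingredients are classical. Lemma \ref{hilbert} is the usual counting argument for algebraic dependence. The geometry behind it is that of Osgood's map $(v,w)\mapsto(v,vw,vwe^w)$, whose image lies in no analytic hypersurface through the origin \cite{Osgood}. The substitution which makes a sigmoid network rational on integer inputs was used in \cite{BW}, and rationally independent quantities are treated as separate inputs in \cite{VB}. To our knowledge the five theorems below are new.

\section{An unfeasibility result for continuous learning}

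Let $g:\R\to\R$ be real analytic and not identically zero, and let $\gamma=(\gamma_1,\dots,\gamma_p)$ consist of $p$ distinct points of $\R^n$. Put $\one:=(1,\dots,1)\in\R^p$ and
\[
y(w,t):=(g(w\cdot\gamma_j+t))_{1\le j\le p}\qquad (w\in\R^n,\ t\in\R).
\]
The label vectors produced by one neuron, and by the architecture of \cite{HOPRS} with $m$ hidden neurons and linear output, form the sets
\[
\Y:=\{v\,y(w,t)\},\qquad
\Y_m:=\Big\{s\one+\sum_{1\le k\le m}v_k\,y(w_k,t_k)\Big\}.
\]
More generally, a \emph{teacher} is a real analytic map $\theta:\R^N\to\R^p$ whose image $Y\ne\{0\}$ is closed under multiplication by real scalars. Both sets above are images of teachers. We write $d(Y)$ for the dimension of the Zariski closure of $Y$ in $\R^p$.

A \emph{student of size $D$} is a map $\omega:\R^D\to\R^p$. One should think of $\omega(u)$ as the vector of outputs on $\gamma_1,\dots,\gamma_p$ of some architecture with parameter vector $u$. Every feedforward architecture with analytic activation functions gives an analytic student. A \emph{learner} for $Y$ is a map $\pi:Y\to\R^D$ with
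\[
\omega(\pi(\zeta))=\zeta\qquad\text{for all }\zeta\in Y .
\]
Thus a learner is a perfect learning algorithm restricted to the labels of the teacher. We call $\pi$ \emph{radially continuous} if $\pi(\varepsilon y)\to\pi(0)$ as $\varepsilon\to0^+$ for each $y\in Y$. For $0<\alpha\le1$ we call it \emph{radially $\alpha$-H\"older} if $\|\pi(\varepsilon y)-\pi(0)\|=O(\varepsilon^\alpha)$ for each $y\in Y$, with a constant which may depend on $y$.

Fix a student $\omega$ and a point $u_0\in\R^D$. We say that $y\in\R^p$ is \emph{reached} if there are sequences $u_\nu\to u_0$ and $\varepsilon_\nu\to0^+$ with
\begin{equation}\label{reach}
\varepsilon_\nu^{-1}\big(\omega(u_\nu)-\omega(u_0)\big)\longrightarrow y .
\end{equation}
It is reached \emph{with order} $\kappa\geq1$ if the sequences can be chosen with $\|u_\nu-u_0\|=O(\varepsilon_\nu^{1/\kappa})$. Taking $u_0=\pi(0)$, we see that a radially continuous learner makes every $y\in Y$ reached, and that a radially $\alpha$-H\"older learner does so with order $1/\alpha$.

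For a nonempty set $Y\subset\R^p$ let $H_Y(l)$ be the dimension of the space of restrictions to $Y$ of the polynomials of degree at most $l$. For large $l$ this is a polynomial in $l$ of degree $d(Y)$.

\begin{lemma}\label{hilbert}
Let $\omega$ be of class $C^\infty$ near $u_0$. Let $S$ be a nonempty set of vectors reached with order $\kappa$, and let $Y:=\R\cdot S$. Then
\[
H_Y(l)\le\binom{D+\lfloor\kappa l\rfloor}{D}\qquad\text{for all }l\in\N .
\]
In particular $d(Y)\le D$.
\end{lemma}

\begin{proof}
We may assume $u_0=0$ and $\omega(0)=0$. The ideal of $Y$ is homogeneous. For $0\le i\le l$ choose a complement $C_i$ of this ideal in the space of forms of degree $i$. Then $C:=C_0\oplus\dots\oplus C_l$ has dimension $H_Y(l)$. Put $K:=\lfloor\kappa l\rfloor$. It suffices to show that the linear map which sends $R\in C$ to the Taylor polynomial of order $K$ of $R\circ\omega$ at $0$ is injective.

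Suppose that $R\neq0$ lies in its kernel, and let $R_i$ be the nonzero homogeneous component of $R$ of lowest degree. Take $y\in S$ and sequences which reach it with order $\kappa$. Since $K+1>\kappa l$, we have
\[
R(\omega(u_\nu))=O(\|u_\nu\|^{K+1})=o(\varepsilon_\nu^{\,l}).
\]
On the other hand, \eqref{reach} gives $\varepsilon_\nu^{-i}R(\omega(u_\nu))\to R_i(y)$. Hence $R_i$ vanishes on $S$, and therefore on $Y$. This contradicts $R_i\in C_i\setminus\{0\}$.

The last assertion follows because the bound is $O(l^D)$.
\end{proof}

\begin{lemma}\label{arc}
If $\omega$ is analytic near $u_0$, then every reached vector is reached with some integer order.
\end{lemma}

\begin{proof}
If $y$ is reached, then $(u_0,0,y)$ lies in the closure of the semianalytic set
\[
T:=\{(u,\varepsilon,z):\ \varepsilon>0,\ \omega(u)-\omega(u_0)=\varepsilon z\}.
\]
The curve selection lemma \cite{Loj} gives an arc $(u(s),\varepsilon(s),z(s))$, analytic at $s=0$, which starts at this point and lies in $T$ for small $s>0$. Let $\kappa$ be the order of vanishing of $\varepsilon(s)$. Then $\|u(s)-u_0\|=O(s)=O(\varepsilon(s)^{1/\kappa})$ and $z(s)\to y$.
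\end{proof}

The two lemmas combine to the following statement.

\begin{theorem}\label{lower}
Let $\theta:\R^N\to\R^p$ be a teacher with image $Y$, and let $\omega$ be a student of size $D<d(Y)$ which is analytic near $u_0$. Then for almost every $\xi\in\R^N$ the vector $\theta(\xi)$ is not reached. In particular, an analytic student with a radially continuous learner for $Y$ has size at least $d(Y)$.
\end{theorem}

\begin{proof}
By Lemma \ref{hilbert}, the vectors reached with order $\kappa\in\N$ lie in an algebraic set of dimension at most $D$. This set does not contain $Y$. Hence some polynomial $R_\kappa$ vanishes on it while the analytic function $R_\kappa\circ\theta$ is not identically zero. By Lemma \ref{arc}, every $\xi$ for which $\theta(\xi)$ is reached lies in one of the countably many null sets $\{R_\kappa\circ\theta=0\}$.
\end{proof}

So for almost every teacher parameter, however weak the signal $\varepsilon\theta(\xi)$ is, a student which fits it must keep a fixed distance from $u_0$. The conclusion persists if near $u_0$ the student agrees at each point with one of finitely many analytic maps, as happens when ReLU or maximum gates are added. One passes to a subsequence in \eqref{reach} along which a single one of these maps is used.

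Let us apply the theorem to the setting of \cite{HOPRS}, with analytic activation functions, $g_1=g$, and an output activation $f$ with $f'(0)\ne0$. The labels $(f(\varepsilon y_j))_j$ with $y\in\Y$ are realizable and equal $f(0)\one+\varepsilon f'(0)y+o(\varepsilon)$. If a perfect algorithm is continuous at the data $((\gamma_j,f(0)))_j$, then every vector of $f'(0)\Y=\Y$ is reached, and so $m(n+2)+1\ge d(\Y)$. We shall see that $d(\Y)=p$ for almost all $\gamma$ when $g$ is logistic, tanh or sin. The bound of \cite{HOPRS} therefore follows from continuity at that single point.

\section{A feasibility result}

We now prove a converse of Theorem \ref{lower}. A Nash map or manifold is one which is analytic and semialgebraic. Varieties are defined over $\R$, and $S^{p-1}$ is the unit sphere of $\R^p$. Besides the basic properties of semialgebraic sets \cite{BCR} we use the following published results.

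\begin{itemize}
\item[(a)] (Artin--Mazur, \cite[Theorem 8.4.4]{BCR}.) Let $M$ be a connected Nash manifold and $\nu:M\to\R^p$ a Nash map. There are a smooth irreducible quasi-projective variety $V_0$ of dimension $\dim M$, a Nash diffeomorphism $x$ of $M$ onto an open subset of $V_0(\R)$, and a morphism $\phi:V_0\to\A^p$ with $\nu=\phi\circ x$.
\item[(b)] (Hironaka, \cite{Hir}.) A morphism from a smooth quasi-projective variety $V_0$ to $\PP^p$ extends to some smooth projective variety which contains $V_0$ as a dense open subset.
\item[(c)] A smooth affine variety of dimension at most $\delta$ has a closed embedding into $\A^{2\delta+1}$ \cite{Swan}. Each point of a smooth variety of dimension $\delta$ has a Zariski neighbourhood isomorphic to an open subset of a hypersurface of $\A^{\delta+1}$ \cite[Tags 054L and 00UE]{Stacks}.
\item[(d)] A continuous semialgebraic function on a closed semialgebraic subset of $\R^p$ has a continuous semialgebraic extension to $\R^p$ \cite[Proposition 2.6.9]{BCR}. On an open semialgebraic set, a continuous semialgebraic function can be approximated by a Nash function within any given positive continuous semialgebraic error function (Efroymson, \cite[Theorem 8.8.4]{BCR}).
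\end{itemize}

If $P:\R^q\to\R^p$ is a polynomial map and $k>\deg P$ is a positive integer, we write $P^{[k]}:\R^{q+1}\to\R^p$ for its homogenization of degree $k$. It is a polynomial map with
\begin{equation}\label{hom}
P^{[k]}(\lambda,\lambda x)=\lambda^kP(x),\qquad P^{[k]}(0)=0 .
\end{equation}

\begin{lemma}\label{nash}
Let $M$ be a finite disjoint union of connected Nash manifolds of dimension at most $\delta$, and let $\nu:M\to S^{p-1}$ be a Nash map. Then $\nu=\phi\circ x$, where $V$ is a smooth affine variety of dimension at most $\delta$ with $V(\R)$ compact, $x:M\to V(\R)$ is continuous and semialgebraic, and $\phi:V\to\A^p$ is a morphism with $\phi(V(\R))\subset S^{p-1}$.
\end{lemma}

\begin{proof}
We allow $V$ to be disconnected, so we may assume that $M$ is connected. Apply (a). The identity $\sum_j\phi_j^2=1$ holds on the Zariski dense set $x(M)$, hence on $V_0$. By (b), $\phi$ extends to a morphism from a smooth projective variety $V_1\subset\PP^L$ to the quadric $z_1^2+\dots+z_p^2=z_0^2$. This quadric has no real point with $z_0=0$.

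Remove from $V_1$ its intersection with $X_0^2+\dots+X_L^2=0$, which leaves an affine variety. Then remove the preimage of $z_0=0$. The result $V$ is again affine, being the preimage of an affine open set under a morphism from an affine variety to $\PP^p$. No real point has been removed, so $V(\R)=V_1(\R)$ is compact.
\end{proof}

\begin{lemma}\label{local}
Let $\Sigma\subset S^{p-1}$ be a semialgebraic set of dimension $d-1$. There are a compact set $K\subset\R^d$ and a polynomial map $P:\R^d\to\R^p$ without zeros on $K$ such that every point of $\Sigma$ is a positive multiple of a point of $P(K)$.
\end{lemma}

\begin{proof}
Decompose $\Sigma$ into finitely many connected Nash manifolds and apply Lemma \ref{nash} to their inclusions into $S^{p-1}$. By the second part of (c) and the compactness of $V(\R)$, we obtain finitely many compact sets $K_1,\dots,K_A\subset\R^d$ with the following properties. Each $K_a$ lies in the zero set of a nonzero polynomial $H_a$. There are a polynomial map $P_a$ and a polynomial $Q_a$, positive on $K_a$, such that $P_a/Q_a$ maps $K_a$ into $S^{p-1}$. The images of these maps cover $\Sigma$.

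Choose $z\in\R^d$ at which none of the leading forms of the $H_a$ vanishes. For $a\ne b$ and all sufficiently large $c$, we have $H_b(x+(a-b)cz)\neq0$ for every $x\in K_a$. After translating the data with index $a$ by $acz$, we may therefore assume that $H_b$ has no zero on $K_a$ whenever $a\ne b$. Put
\[
K:=K_1\cup\dots\cup K_A,\qquad P:=\sum_{a}P_a\prod_{b\ne a}H_b^2 .
\]
On $K_a$ only the summand with index $a$ survives, and it is a positive multiple of $P_a/Q_a$.
\end{proof}

The next lemma is the main step towards continuity everywhere. We learn the singular locus first and then learn the remaining error, whose norm serves to hide the discontinuities of its direction.

\begin{lemma}\label{global}
Let $K\subset\R^p$ be a compact real algebraic set of dimension at most $\delta$. There are a polynomial student $\omega$ of size $(\delta+1)(\delta+2)$ and a continuous semialgebraic map $\pi$ on $K$ with $\omega\circ\pi=\mathrm{id}_K$.
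\end{lemma}

\begin{proof}
We use induction on $\delta$, starting with the empty set and $\delta=-1$. There is an algebraic subset $K'\subset K$ of dimension less than $\delta$ such that $K\setminus K'$ is empty or a Nash manifold of dimension $\delta$. The induction hypothesis gives $\omega'$ and $\pi'$ for $K'$, of size $\delta(\delta+1)$. If $K'$ is empty, let both be zero maps.

If $K'$ is not empty, use (d) to extend $\pi'$ to $\R^p$. Then replace the extension on $\R^p\setminus K'$ by a Nash map which differs from it by less than the distance to $K'$. In either case we have a continuous semialgebraic map $\pi'$ on $\R^p$ which is Nash outside $K'$. The error
\[
\rho(\zeta):=\zeta-\omega'(\pi'(\zeta))\qquad(\zeta\in K)
\]
is continuous on $K$, vanishes on $K'$ and is Nash on $K\setminus K'$.

The set $M:=\{\zeta\in K:\rho(\zeta)\neq0\}$ is open in $K$ and disjoint from $K'$, so it is a Nash manifold. Apply Lemma \ref{nash} to the Nash map $\rho/\|\rho\|$ on $M$, and embed $V$ into $\A^{2\delta+1}$ as a closed subvariety by (c). The morphism $\phi$ is then the restriction of a polynomial map $P$. We obtain a \emph{bounded} continuous semialgebraic map $x:M\to\R^{2\delta+1}$ with
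\[
\rho=\|\rho\|\,P(x)\qquad\text{on }M .
\]
Fix $k>\deg P$ and define $\pi'':=\|\rho\|^{1/k}(1,x)$ on $M$ and $\pi'':=0$ on $K\setminus M$. Since $x$ is bounded, $\pi''$ is continuous on $K$. By \eqref{hom} we have $P^{[k]}\circ\pi''=\rho$ on all of $K$. Hence
\[
\pi:=(\pi',\pi''),\qquad \omega(u',u''):=\omega'(u')+P^{[k]}(u'')
\]
satisfy $\omega\circ\pi=\mathrm{id}_K$. The size is $\delta(\delta+1)+2\delta+2=(\delta+1)(\delta+2)$.
\end{proof}

We collect these lemmas in a theorem.

\begin{theorem}\label{upper}
Let $Y$ be the image of a teacher and let $d:=d(Y)$.
\begin{enumerate}
\item Some polynomial student of size $d+1$ has a learner for $Y$ with $\|\pi(\zeta)\|\le C\|\zeta\|^{1/k}$ for suitable constants $C$ and $k$.
\item Some polynomial student of size $d^2+d+1$ has a learner which is continuous on all of $Y$.
\end{enumerate}
Consequently the least size of an analytic student with a learner for $Y$ which is continuous at $0$ is $d$ or $d+1$.
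\end{theorem}

\begin{proof}
The Zariski closure of $Y$ is a cone. Its intersection $\Sigma$ with $S^{p-1}$ is a compact algebraic set of dimension $d-1$. In both parts we put $\pi(0):=0$.

For the first part take $P$ and $K$ from Lemma \ref{local}, and the student $P^{[k]}$ with $k>\deg P$. Given $\zeta\in Y\setminus\{0\}$, choose $x\in K$ such that $\zeta$ is a positive multiple of $P(x)$. Put
\[
\pi(\zeta):=\big(\|\zeta\|/\|P(x)\|\big)^{1/k}(1,x).
\]
This is a learner by \eqref{hom}. The estimate holds because $K$ is compact and $P$ has no zero on it.

For the second part, Lemma \ref{global} gives $\omega_0$ and $\pi_0$ for $\Sigma$, of size $d(d+1)$. Take the student $\omega_0^{[k]}$ with $k>\deg\omega_0$ and the learner $\pi(\zeta):=\|\zeta\|^{1/k}(1,\pi_0(\zeta/\|\zeta\|))$. It is continuous because $\pi_0$ is continuous and bounded.

The last assertion follows from the first part and Theorem \ref{lower}.
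\end{proof}

\section{An arithmetic result}

It remains to compute $d$. We start with a variant of the determinant lemmas of \cite{HOPRS}, which is classical and included for completeness.

\begin{lemma}\label{linind}
Let $h$ be analytic near $0$ and not a polynomial, and let $a_1,\dots,a_p$ be distinct vectors. Then the functions $h(w\cdot a_j+t)$ are linearly independent near $(w,t)=(0,0)$.
\end{lemma}

\begin{proof}
Choose $w_0$ such that the numbers $w_0\cdot a_j$ are distinct. Differentiating a relation with coefficients $\mu_j$ at $w=0$, $k$ times in the direction $w_0$, gives $h^{(k)}(t)\sum_j\mu_j(w_0\cdot a_j)^k=0$. No derivative of $h$ vanishes identically, so Vandermonde's determinant gives $\mu=0$.
\end{proof}

The logistic, tanh and sin functions have the form $g(u)=G(e^{cu})$, where $(c,G(z))$ is respectively
\begin{equation}\label{G}
\Big(1,\ \frac z{1+z}\Big),\qquad\Big(2,\ \frac{z-1}{z+1}\Big),\qquad\Big(\ii,\ \frac{z-z^{-1}}{2\ii}\Big).
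\end{equation}
Let $r$ be the dimension over $\mathbb Q$ of the span of the differences $\gamma_j-\gamma_1$. Choose a basis $\beta_1,\dots,\beta_r$ of the group which these differences generate, and write
\begin{equation}\label{lift}
\gamma_j=\gamma_1+\sum_{1\le h\le r}a_{jh}\beta_h,\qquad a_j:=(a_{j1},\dots,a_{jr})\in\Z^r .
\end{equation}
The vectors $a_j$ are distinct and span $\R^r$, and $a_1=0$.

\begin{lemma}\label{dim}
If $g$ is logistic, tanh or sin, then $d(\Y)=\min(p,r+2)$.
\end{lemma}

\begin{proof}
Let $\Y'$ be the set of label vectors of one neuron on the inputs $a_1,\dots,a_p\in\R^r$, with parameters $(v,w',t')$. The substitution $w'_h=w\cdot\beta_h$, $t'=t+w\cdot\gamma_1$ shows that $\Y\subset\Y'$.

We claim that the two sets have the same Zariski closure. On $\Y'$ any polynomial $R$ becomes a rational function of
\[
v,\quad z_0=e^{ct'},\quad z_1=e^{cw_1'},\ \dots,\ z_r=e^{cw_r'},
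\]
whose denominator does not vanish for real parameters. The $\beta_h$ are linearly independent over $\Z$. Hence the substitution turns distinct monomials in $z_0,\dots,z_r$ into distinct exponential functions of $(w,t)$, and these are linearly independent. If $R$ vanishes on $\Y$, the numerator of the rational function is therefore zero, and $R$ vanishes on $\Y'$. This proves the claim.

The coordinates on $\Y'$ are rational functions of $r+2$ variables, so $d(\Y')\le\min(p,r+2)$. For the reverse inequality it suffices to find a point where the Jacobian of $(v,w',t')\mapsto(v\,g(w'\cdot a_j+t'))_j$ has this rank. Take $v=1$ and $(w',t')$ near zero, and put $u_j:=w'\cdot a_j+t'$. After division by $g'(u_j)\neq0$, row $j$ becomes
\[
\big((g/g')(u_j),\ a_j,\ 1\big).
\]
The last $r+1$ columns have rank $r+1$, which settles the case $p=r+1$. If $p\ge r+2$, choose $\mu\ne0$ orthogonal to these columns. The function $g/g'$ equals $1+e^u$, $\sinh u\cosh u$ or $\tan u$, and is not a polynomial. By Lemma \ref{linind} we can choose $(w',t')$ such that $\mu$ is not orthogonal to the first column. The rank is then $r+2$.
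\end{proof}

\begin{lemma}\label{explicit}
Let $g$ be logistic, tanh or sin. Suppose that there are linear forms $\varphi_0,\dots,\varphi_s$ in $(w,t)$ and integers $a_{jh}$ such that for every $j$
\[
w\cdot\gamma_j+t=\sum_{0\le h\le s}a_{jh}\varphi_h,\qquad\sum_{0\le h\le s}|a_{jh}|\le A ,
\]
where $A\in\N$. Then some polynomial student of size $s+2$ has a radially $1/(4pA+1)$-H\"older learner for $\Y$.
\end{lemma}

\begin{proof}
For logistic and tanh put $\tau_h:=e^{c\varphi_h}$. For sin reduce $\varphi_h$ modulo $2\pi$ to $[-\pi,\pi]$ and put $\tau_h:=\tan(\varphi_h/4)$, so that
\[
e^{\pm\ii\varphi_h}=(1\pm\ii\tau_h)^4/(1+\tau_h^2)^2 .
\]
In all three cases $g(w\cdot\gamma_j+t)=P_j(\tau)/Q_j(\tau)$, where $P_j,Q_j$ are real polynomials of degree at most $4A$ and $Q_j(\tau)>0$. Let $P$ be the map with coordinates $P_j\prod_{i\ne j}Q_i$. Take the student $P^{[k]}$ with the odd exponent $k:=4pA+1$.

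For each line through the origin contained in $\Y$, choose one pair $(w,t)$ such that $y(w,t)$ spans it. On this line define
\[
\pi(v\,y(w,t)):=\Big(v\Big/\prod_iQ_i(\tau)\Big)^{1/k}(1,\tau).
\]
By \eqref{hom} this is a learner, and it is radially $1/k$-H\"older.
\end{proof}

We can now state the answer to our question for the activation functions of \cite{HOPRS}.

\begin{theorem}\label{arith}
Let $g$ be logistic, tanh or sin. The least size of an analytic student with a radially continuous learner for $\Y$ is exactly
\[
\min(p,\,r+2).
\]
It equals $p$ for almost all inputs and is at most $n+2$ for rational inputs. For $m$ neurons, an analytic student with a continuous learner for $\Y_m$ has size at least $\min(p,r+2)$, and there is a polynomial one of size at most $E^2+E+1$, where $E:=m(r+2)+1$.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem \ref{lower}, Lemma \ref{dim} and $\Y\subset\Y_m$. The identity map is a student of size $p$. By \eqref{lift}, Lemma \ref{explicit} applies with $s=r$, $\varphi_0=t+w\cdot\gamma_1$ and $\varphi_h=w\cdot\beta_h$, and gives a student of size $r+2$. We have $r=p-1$ for almost all inputs and $r\le n$ for rational inputs. Finally, $\Y_m$ is the image of $\R\times\Y^m$ under a linear map. Hence $d(\Y_m)\le E$, and Theorem \ref{upper} applies.
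\end{proof}

Analyticity of the student cannot be weakened to smoothness here. Let $\psi(\lambda):=\lambda e^{-1/\lambda^2}$, with $\psi(0):=0$, which is a homeomorphism of $\R$. Put
\[
\omega(\lambda,w,t):=\psi(\lambda)\,y(w/\lambda,t/\lambda),
\]
extended by zero at $\lambda=0$. Since all derivatives of $g$ are bounded, this is a $C^\infty$ student of size $n+2$. Choosing one pair $(w,t)$ for each line, we get the radially continuous learner $v\,y(w,t)\mapsto\psi^{-1}(v)(1,w,t)$.

\medskip

We turn to an arbitrary analytic activation function $g:\R\to\R$. It is \emph{algebraic} if $R(u,g(u))\equiv0$ for some nonzero polynomial $R$, and \emph{transcendental} otherwise. The next lemma replaces the linear independence of dilations proved in \cite{HOPRS} by algebraic independence.

\begin{lemma}\label{dil}
Let $g$ be transcendental. For all $(c_1,\dots,c_p)\in\R^p$ outside a countable union of proper algebraic subsets, the functions $g(c_1W),\dots,g(c_pW)$ of the real variable $W$ are algebraically independent over $\R$.
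\end{lemma}

\begin{proof}
Let $B$ be a finitely generated $\R$-algebra of analytic functions of $W$. We claim that $g(cW)$ is algebraic over $B$ for only countably many $c\in\R$.

Suppose not. The space $B$ has countable dimension. Hence there are linearly independent $b_1,\dots,b_q\in B$ and $l\in\N$ such that, for infinitely many $c$, the functions
\[
b_i(W)\,g(cW)^j\qquad(1\le i\le q,\ 0\le j\le l)
\]
are linearly dependent over $\R$. Their Taylor coefficients at $W=0$ form a matrix with finitely many columns and entries polynomial in $c$. Its maximal minors have infinitely many zeros, so they vanish identically. The columns are therefore dependent over $\R(T)$, where $T$ is an indeterminate replacing $c$. This gives polynomials $p_{ij}(T)$, not all zero, with
\[
\sum_jA_j(T,W)\,g(TW)^j=0,\qquad A_j(T,W):=\sum_ip_{ij}(T)\,b_i(W).
\]
By analytic continuation in $W$, the identity holds for all real $T$ and $W$. Since the $b_i$ are independent, some $A_j$ is not identically zero. Choose $w_0\ne0$ such that the polynomial $A_j(T,w_0)$ is nonzero. Substituting $W=w_0$ and $T=u/w_0$ shows that $g$ is algebraic. This contradiction proves the claim.

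Applying the claim $p$ times, starting with $B=\R$, we find one tuple $(c_1,\dots,c_p)$ for which the functions are algebraically independent. For each $l$, the existence of a relation of degree at most $l$ is expressed by the vanishing of minors of a matrix of Taylor coefficients. It thus defines an algebraic subset of $\R^p$, and this subset misses the tuple just found.
\end{proof}

The analytic activation functions therefore fall into three classes.

\begin{theorem}\label{tricho}
Let $N:=m(n+2)+1$.
\begin{enumerate}
\item If $g$ is a polynomial, then for all inputs $\Y_m$ has a linear learner and a linear student of size at most $\binom{n+\deg g}{n}$.
\item If $g$ is algebraic but not a polynomial, then for all inputs $\Y_m$ has a continuous learner and a polynomial student of size at most $N^2+N+1$. However, every $C^\infty$ student with a radially $\alpha$-H\"older learner for $\Y$ with $\alpha>1/2$ has size at least $p$.
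\item If $g$ is transcendental, then for almost all inputs every analytic student with a radially continuous learner for $\Y$ has size at least $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case $\Y_m$ lies in the linear space of value vectors of the polynomials of degree at most $\deg g$.

In the second case $g$ is a Nash function. So $\Y_m$ is semialgebraic of dimension at most $N$, its Zariski closure has the same dimension, and Theorem \ref{upper} applies. By Lemma \ref{linind} the set $\Y$ spans $\R^p$, so $H_\Y(1)=p+1$. Lemma \ref{hilbert} with $l=1$ and $\kappa=1/\alpha<2$ gives $p+1\le D+1$.

In the third case apply Lemma \ref{dil} to the first coordinates of the $\gamma_j$, taking $w=(W,0,\dots,0)$ and $t=0$. It gives $d(\Y)=p$ for almost all $\gamma$, and Theorem \ref{lower} applies.
\end{proof}

For instance, the sigmoid $u/\sqrt{1+u^2}$ belongs to the second class and tanh to the third, although the argument of \cite{HOPRS} does not distinguish them.

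\medskip

Inputs stored in a computer are rational, so Theorem \ref{arith} provides small students for them. We finally determine their cost in regularity. Let $\Gamma:=\{\gamma_1,\dots,\gamma_p\}$, and let $l\Gamma$ be the set of sums of $l$ elements of $\Gamma$, with repetitions allowed.

\begin{lemma}\label{sumset}
Let $g$ be logistic, tanh or sin. If a $C^\infty$ student of size $D$ has a radially $\alpha$-H\"older learner for $\Y$, then
\[
\#(l\Gamma)\le\binom{D+\lfloor l/\alpha\rfloor}{D}\qquad\text{for all }l\in\N .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{hilbert} it suffices to show $H_\Y(l)\ge\#(l\Gamma)$. For each element of $l\Gamma$ choose one representation $\gamma_{j_1}+\dots+\gamma_{j_l}$ and form the monomial $\zeta_{j_1}\cdots\zeta_{j_l}$. Let $R$ be a nontrivial linear combination of these monomials. Put $\eta:=1$ for tanh and $\eta:=0$ otherwise. We show that $R(\zeta+\eta\one)$ does not vanish on $\Y$.

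For fixed $w$, the expression $R(y(w,t)+\eta\one)$ is a rational function of $z_0=e^{ct}$. Expand it at $z_0=0$ for logistic and tanh, and at $z_0=\infty$ for sin. By \eqref{G}, the coefficient of $z_0^l$ is a nonzero constant times
\[
R(e^{cw\cdot\gamma_1},\dots,e^{cw\cdot\gamma_p}).
\]
This is a nontrivial combination of distinct exponential functions of $w$, so it is nonzero for some $w$. For this $w$ the rational function is nonzero, and hence does not vanish for all real $t$.
\end{proof}

For $nb+1\le p\le2^{nb}$, let $\kappa^*$ be the infimum of all $\kappa\ge1$ with the following property: for every choice of $p$ distinct inputs in $\{0,\dots,2^b-1\}^n$, some $C^\infty$ student of size $D$ has a radially $1/\kappa$-H\"older learner for $\Y$.

\begin{theorem}\label{bits}
Let $g$ be logistic, tanh or sin, and let $D=nq+2$ with $q\geq1$ an integer. Then
\[
\frac{2^{nb/D}-1}{nb}\ \le\ \kappa^*\ \le\ 8pD\,2^{nb/(D-2)} .
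\]
In particular $\log_2\kappa^*=(1+o(1))\,nb/D$ when $D\to\infty$ and $D\log p=o(nb)$.
\end{theorem}

\begin{proof}
For the lower bound, let the inputs include $0$ and the $nb$ vectors $2^he_i$, where $0\le h<b$ and $e_1,\dots,e_n$ is the standard basis. For $l=nb$ the set $l\Gamma$ contains all $2^{nb}$ points of the grid. Lemma \ref{sumset} and the inequality $\binom{D+K}{D}\le(1+K)^D$ give $2^{nb}\le(1+\kappa nb)^D$.

For the upper bound, write each coordinate of each input with $q$ digits in base $L:=2^{\lceil b/q\rceil}$. Lemma \ref{explicit} applies to the $nq+1$ forms $t$ and $L^hw_i$, where $0\le h<q$ and $1\le i\le n$, with $A=nqL$. The student has size $nq+2$, and $4pA+1\le8pD\,2^{b/q}$.

The asymptotic statement follows by taking logarithms, since in its range $D\le nb<p$.
\end{proof}

\section{Outlook}

The obstruction found in \cite{HOPRS} is the part of degree one of an inequality between Hilbert functions. Letting the degree grow removes the differentiability hypothesis, and Theorem \ref{upper} shows that, up to one parameter, there is no further obstruction at the zero network.

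For continuity everywhere our bounds are $d$ and $d^2+d+1$. The square arises because Lemma \ref{global} spends new parameters on each stratum. We do not know whether a bound linear in $d$ always holds.

Our lower bounds cover all analytic neural networks. The students of the positive results, on the other hand, are polynomial maps built for the given inputs, and we have bounded only their number of parameters. It would be interesting to know when they can also be evaluated by small arithmetic circuits. That question would return to the complexity theory of \cite{BHM}, now with real roots among the operations available to the learner.

\begin{thebibliography}{99}

\bibitem{BHM} B. Bank, J. Heintz, G. Matera, J. L. Monta\~na, L. M. Pardo, A. Rojas Paredes. Quiz games as a model for information hiding. \emph{J. Complexity} 34 (2016). arXiv:1508.07842.

\bibitem{BW} P. L. Bartlett, R. C. Williamson. The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. \emph{Neural Computation} 8 (1996).

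\bibitem{BGMP} I. Bioli, I. C. Gonnella, C. Marcati, F. Pichi. Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553, 2026.

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{DHM} R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63 (1989).

\bibitem{Grant} E. Grant. \emph{Nicole Oresme and the Kinematics of Circular Motion}. University of Wisconsin Press, 1971.

\bibitem{GT} P. Grohs, M. Tr\"odler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

\bibitem{HOPRS} J. Heintz, H. Ocar, L. M. Pardo, A. Rojas Paredes, E. C. Segura. An unfeasability view of neural network learning. arXiv:2201.00945, 2022.

\bibitem{Hir} H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero I, II. \emph{Ann. of Math.} 79 (1964).

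\bibitem{KKV} P. C. Kainen, V. K\r{u}rkov\'a, A. Vogt. Approximation by neural networks is not continuous. \emph{Neurocomputing} 29 (1999).

\bibitem{KS} M. D. Kvalheim, E. D. Sontag. Why should autoencoders work? arXiv:2310.02250, 2023.

\bibitem{Loj} S. {\L}ojasiewicz. \emph{Ensembles semi-analytiques}. IHES, 1965.

\bibitem{Osgood} W. F. Osgood. On functions of several complex variables. \emph{Trans. Amer. Math. Soc.} 17 (1916).

\bibitem{PRV} P. Petersen, M. Raslan, F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. \emph{Found. Comput. Math.} 21 (2021).

\bibitem{Stacks} The Stacks Project Authors. \emph{The Stacks Project}.

\bibitem{Swan} R. G. Swan. A cancellation theorem for projective modules in the metastable range. \emph{Invent. Math.} 27 (1974).

\bibitem{VB} V. Vla\v{c}i\'c, H. B\"olcskei. Neural network identifiability for a family of sigmoidal nonlinearities. arXiv:1906.06994, 2019.

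\bibitem{YS} G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. \emph{NeurIPS}, 2019.

\end{thebibliography}

\end{document}
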